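# Tight Complexity of Constant-Parameter Splitting Methods for Nonconvex Optimization with Multiple Nonsmooth Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting methods such as ADMM minimize a smooth nonconvex loss plus convex penalties $\psi_j(M_jx)$ using one proximal map per penalty. Huang et al. (2019) state that, with constant parameters, the squared KKT residual decays as $O(\mathrm{poly}(d)/T)$. Lower bounds whose dimension grows with the accuracy cannot test such a claim. We determine the optimal complexity separately for every fixed choice of the matrices $M_j$.

We consider all time-invariant linear iterations that use one gradient and any number of Euclidean proximal steps. They may have any finite memory, and their coefficients may be tuned to the accuracy $\epsilon$. We count the proximal rounds spent on iterates whose squared residual exceeds $\epsilon$. The worst case ranges over penalties with no prescribed Lipschitz constant and over initial states arbitrarily close to zero.

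The optimal count is $\Theta(\epsilon^{-3/2})$ if some linear dependency among the rows of the $M_j$ involves a nonzero block with at least two rows. It is $\Theta(\epsilon^{-1})$ otherwise. In particular, two penalties in the plane already force the exponent $3/2$. We also give an example on which the convergence theorems of Huang et al. fail.

## 1 Introduction

The alternating direction method of multipliers (ADMM) is a standard way to train models with several structured penalties, because it never needs the proximal map of their sum. Huang, Gao, Chen and Huang [2019] combined it with variance reduction and coordinate-wise finite differences to handle black-box nonconvex losses. They state the rate $O(d^{2l}/T)$, with $l\in\{0,\frac12,1\}$, for any number of convex penalties and any constraint matrix of full row or full column rank. Their step size and penalty parameter are constants that do not depend on the penalties.

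We ask what any method of this kind can achieve on the problem

$$\min_{x,y}\ f(x)+\sum_{j=1}^k\psi_j(y_j)\quad\text{s.t.}\quad M_jx=y_j,\quad j=1,\dots,k,\tag{1}$$

where $M_j\in\mathbb R^{q_j\times d}$. Both of their applications have this form. We call the stacked matrix $M\neq0$, together with its division into blocks, the *coupling*.

| Reference | Methods | Setting | Complexity |
|---|---|---|---|
| Huang et al. [2019] | Two zeroth-order ADMMs | Full row or column rank | $O(d^{2l}/\epsilon)$ stated |
| Zhang and Luo [2022] | One method | Polyhedral constraints | $O(1/\epsilon)$ |
| Liu et al. [2025] | First-order methods | Growing dimension, condition number $\kappa$ | $\Omega(\kappa/\epsilon)$ |
| Li et al. [2026] | One parametric family | Lipschitz penalty | $\Theta(\epsilon^{-2})$ or $\Theta(\epsilon^{-3/2})$, by regime |
| **This paper** | All constant-parameter methods | Each fixed simple coupling | $\Theta(\epsilon^{-1})$ |
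| **This paper** | All constant-parameter methods | Each fixed entangled coupling | $\Theta(\epsilon^{-3/2})$ |

*Table 1: Bounds for squared residual $\epsilon$. Problem classes and output criteria differ between rows. Ours are given in Definitions 1–4.*

### 1.1 Challenges and Contributions

A lower bound for this question faces two **challenges**.

- Zeroth-order rates carry powers of $d$, so the hard instances should have fixed dimension. Constructions that hide a new coordinate at every step are unavailable.
- A method can tune its coefficients to $\epsilon$ and make up for short steps with momentum or long memory. An example on which one method cycles therefore gives no exponent.

We show that accuracy $\epsilon$ limits the rate at which a method can follow negative curvature to $O(\sqrt\epsilon)$ per proximal round. We then use the method's own frequency response to build a loss on which momentum does not help. Our **contributions** are as follows.

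1. For every entangled coupling, we prove an $\Omega(\epsilon^{-3/2})$ lower bound for the methods of Definition 3, under the count of Definition 4.
2. We give a matching method. For all other couplings it attains $O(\epsilon^{-1})$, which is also optimal. No intermediate exponent occurs.
3. We give a counterexample to Theorems 1 and 2 of Huang et al. [2019] in the full column rank case.

## 2 Related Works

Standard analyses of nonconvex ADMM assume surjectivity or a range condition [Li and Pong, 2015; Wang et al., 2019]. Zhang and Luo [2022] obtain $O(1/\epsilon)$ for polyhedral constraints through a global error bound. Lin et al. [2026] prove convergence under subtransversality, with a penalty parameter that depends on the instance. They and Xie et al. [2026] also give examples on which ADMM does not converge.

The closest work is Li et al. [2026]. It proves tight bounds for one family of constant-parameter augmented Lagrangian methods with a Lipschitz penalty, and then leaves that family to reach $O(\epsilon^{-5/4})$. Our lower bound allows arbitrary linear acceleration, but it does not prescribe a Lipschitz constant. The oracle lower bounds of Carmon et al. [2020], Liu et al. [2025] and Pan et al. [2026] cover adaptive algorithms, in a dimension that grows as $\epsilon\to0$. Ryu [2020] proves an impossibility theorem for a class of convex splittings.

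Several of our tools are borrowed. The view of algorithms as time-invariant linear systems follows Arjevani et al. [2016] and Lessard et al. [2016]. That robust stability makes a transfer function omit a ray is the gain-margin idea of Khargonekar and Tannenbaum [1985], applied to optimization by Ugrinovskii et al. [2023]. Rotating counterexamples appear in Goujaud et al. [2023].

The upper exponent $3/2$ is known from quadratic penalty methods [Kong et al., 2019]. We prove a version that lies in our class. Its analysis follows the error-bound approach of Zhang and Luo, and Lemma 4 is akin to the bounds of Stewart [1989] and Hochbaum and Shanthikumar [1990].

### 2.1 Notations

Write $\psi(y)=\sum_j\psi_j(y_j)$. Norms are Euclidean or spectral. $P_X$ is the orthogonal projection onto a subspace $X$, and $\mathrm{prox}_{\psi}(v)=\arg\min_y\{\psi(y)+\frac12\|y-v\|^2\}$.

## 3 Preliminaries

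We use the stationarity measure of Huang et al., with the sign of the multiplier reversed.

**Definition 1.** The squared residual of $(x,y,\lambda)$ is

$$R(x,y,\lambda)=\|\nabla f(x)+M^T\lambda\|^2+\mathrm{dist}(\lambda,\partial\psi(y))^2+\|Mx-y\|^2 .$$

Let $R(x)=\inf_{y,\lambda}R(x,y,\lambda)$. The point $x$ is *$\epsilon$-stationary* if $R(x)\le\epsilon$.

Our lower bounds concern $R(x)$, so they hold however a method chooses $y$ and $\lambda$. An *instance* is a pair $(f,\psi)$ satisfying the following assumptions.

**Assumption 1.** $\nabla f$ is $1$-Lipschitz.

**Assumption 2.** Each $\psi_j$ is proper, closed and convex.

**Assumption 3.** $f(0)+\psi(0)-\inf f-\inf\psi\le\Delta$.

A general smoothness constant $L$ reduces to $1$ on dividing the objective by $L$. This changes $R$ by a factor depending only on $L$.

**Definition 2.** The coupling is *entangled* if there are vectors $\nu_1,\dots,\nu_k$ with $\sum_jM_j^T\nu_j=0$ and an index $j$ with $q_j\ge2$, $M_j\ne0$ and $\nu_j\ne0$. Otherwise it is *simple*.

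Couplings of full row rank are simple, as are couplings whose blocks are single rows. The coupling $M_1=M_2=I_d$ is entangled for $d\ge2$.

Let $\chi$ be the maximum of $1/\sigma_{\min}$ over all submatrices of $M$ formed by linearly independent rows, where $\sigma_{\min}$ is the smallest singular value.

## 4 Constant-Parameter Splitting Methods

A *proximal round* maps $(v_j)_j$ to $(\mathrm{prox}_{\gamma_j\psi_j}(v_j))_j$, for step sizes $\gamma_j>0$.

**Definition 3.** A *constant-parameter method* has a state $s_t$ of any finite dimension. Each iteration makes one gradient call and $K\ge1$ proximal rounds, in a fixed order and with fixed step sizes.

- Each query is a fixed linear function of $s_t$ and the earlier answers in that iteration.
- The next state is a fixed linear function of $s_t$ and all the answers.
- The *iterate* $x_t$ is the point where the gradient is evaluated.

All of these choices may depend on $M$, $\Delta$ and $\epsilon$.

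The class contains linearized ADMM, the splitting of Davis and Yin [2017], and their variants with constant momentum or proximal centering. It allows inner proximal loops of any fixed length. The algorithms of Huang et al., with linearized $y$-steps, belong to it when their gradient estimate is exact.

**Definition 4.** The *iteration complexity* of a method is

$$N_\epsilon=\lim_{r\downarrow0}\ \sup_{(f,\psi),\ \|s_0\|\le r}\ \#\{t\ge0:R(x_t)>\epsilon\}.$$

Its *proximal complexity* is $KN_\epsilon$.

This is the count that a descent argument controls. For example, suppose that a uniformly random iterate among the first $T$ has expected residual at most $C/T$, for all $T$, all instances and all small $s_0$. Then $N_\epsilon\le C/\epsilon$.

Our upper bounds use Algorithm 1. Set $\eta=1/10$ and $\ell=\eta\|M\|^2$. Given $w$ and $\alpha\ge0$, a *dual step* from $\lambda$ uses one proximal round to compute

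$$v=M(w-\eta M^T\lambda)+\ell\lambda,\qquad y^+=\mathrm{prox}_{(\ell+\alpha)\psi}(v),\qquad \lambda^+=\frac{v-y^+}{\ell+\alpha}.\tag{2}$$

> **Algorithm 1.** Input: $\alpha\ge0$, an integer $J$, and a state $(x_0,\lambda_0)$. For $t=0,1,\dots$:
>
> 1. Set $g_t=\nabla f(x_t)$ and $w_t=x_t-\eta g_t$.
> 2. With $w=w_t$, take one dual step from $\lambda_t$.
> 3. Take $J$ further dual steps. If $\alpha>0$, use FISTA extrapolation [Beck and Teboulle, 2009], restarted here.
> 4. Take one dual step without extrapolation, and call its result $(y_{t+1},\lambda_{t+1})$.
> 5. Set $x_{t+1}=w_t-\eta M^T\lambda_{t+1}$.

This is a constant-parameter method with $K=J+2$.

## 5 Complexity Analysis

All proofs are in Appendix A.

### 5.1 Lower Bounds

**Theorem 1.** For every coupling there is $c>0$ such that the following holds for $0<\epsilon\le c\Delta$ and every constant-parameter method. Put

$$T_*=\begin{cases}c\,\dfrac\Delta\epsilon&\text{if the coupling is simple},\\[2mm] c\,\dfrac\Delta\epsilon\Big(1+\dfrac1K\sqrt{\dfrac\Delta\epsilon}\Big)&\text{if it is entangled}.\end{cases}$$

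(i) $N_\epsilon\ge T_*$.

(ii) If $N_\epsilon<\infty$, there is an instance with $f(x)=\frac12\|x-x^*\|^2$ on which the run from $s_0=0$ satisfies $\frac1T\sum_{t<T}R(x_t)>\epsilon$ for all $1\le T<T_*$.

**Remark 1.** The constant $c$ does not depend on the memory or the coefficients of the method. Part (ii) concerns the uniformly random output used by Huang et al. It shows that a method that is reliable on nonconvex instances must be slow even on a perfectly conditioned convex loss. We do not bound the time of the first $\epsilon$-stationary iterate.

**Remark 2.** Part (i) remains true if the instances must have bounded gradients and finite-valued penalties, as in Huang et al. Here neither the gradient bound nor the Lipschitz constants of the penalties are prescribed.

### 5.2 Matching Upper Bounds

**Theorem 2.** There are absolute constants $c_1,C_1>0$ such that the following holds, with $C_M=C_1(1+\|M\|^2)$. Run Algorithm 1 from a state with $\|x_0\|^2+\ell\|\lambda_0\|^2\le\Delta$, and write $R_t=R(x_t,y_t,\lambda_t)$.

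(a) If the coupling is simple, $\alpha=0$ and $J\ge2000\chi^2\|M\|^2$, then $\sum_{t\ge1}R_t\le C_M\Delta$.

(b) For any coupling, if $\alpha=c_1\epsilon/\Delta$ and $J\ge40\|M\|/\sqrt\alpha$, then $\sum_{t\ge1}\max\{R_t-\epsilon/2,0\}\le C_M\Delta$.

(c) In case (a), let $f=\frac1n\sum_if_i$ with each $\nabla f_i$ $1$-Lipschitz. Replace $g_t$ by the SVRG estimate built from central coordinate differences of radius $\mu$, with epoch length $m$ and batch size $b\ge m^2$. Then

$$\frac1T\sum_{t=1}^T\mathbb E R_t\le C_M\Big(\frac\Delta T+d\mu^2\Big).$$

Parts (a) and (b) give $N_\epsilon\le1+2C_M\Delta/\epsilon$. Combining this with Theorem 1 yields the dichotomy.

**Corollary 1.** As $\epsilon/\Delta\to0$, the least proximal complexity of a constant-parameter method is $\Theta(\Delta/\epsilon)$ for a simple coupling and $\Theta((\Delta/\epsilon)^{3/2})$ for an entangled one. The implied constants depend only on the coupling.

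## 6 Examples

### 6.1 Graph-Guided Fused Lasso

The classification model of Huang et al. has the penalty $\tau_1\|x\|_1+\tau_2\|\hat Gx\|_1$. This is a sum of scalar penalties, so its coupling is simple for every $\hat G$. Theorem 2(c) therefore gives a zeroth-order $O(1/T)$ rate for this model when $\mu^2=O(1/(dT))$.

If $\hat G$ is an oriented incidence matrix, then $M$ is totally unimodular. The inverses of its nonsingular square submatrices then have entries in $\{0,\pm1\}$, which gives $\chi\le d$.

### 6.2 Overlapping Penalties

Two overlapping groups, one of size at least two, give an entangled coupling. This includes the $3\times3$ windows in the attack model of Huang et al. Theorem 1 applies to general convex penalties on those windows. It makes no claim about the Euclidean group norm in particular.

For their two algorithms we can also rule out convergence of the best iterate.

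**Proposition 1.** Let $d=4$, $M_1=M_2=I$ and $n=1$. In Algorithms 1 and 2 of Huang et al., take batch size one, any step size and penalty parameter, and proximal matrices $G$ and $H_1=H_2$ that are positive multiples of $I$. For every $L>0$ there are

- a bounded $L$-smooth loss with bounded gradient,
- two nonnegative $1$-Lipschitz convex penalties, and
- an initial point,

such that $\|Mx_t-y_t\|$ equals the same positive constant for all $t$ and all $\mu\in(0,1]$.

This instance satisfies their Assumptions 1–4, and their parameters for $l=1$ are covered. Letting $T\to\infty$ and $\mu\to0$ contradicts their Theorems 1 and 2. The gap is in their Lemmas 1 and 3, which recover $\lambda$ from $A^T\lambda$ by a pseudoinverse. That step needs $\lambda\in\mathrm{Im}\,A$, which full column rank does not ensure.

## 7 Conclusions

For constant-parameter splitting, a linear-algebraic test on the coupling decides whether the optimal exponent is $1$ or $3/2$. The larger exponent already occurs in the plane, so it cannot be absorbed into a dimension-dependent constant. Our lower bound does not cover time-varying, random or adaptive coefficients, several gradient calls per iteration, or a prescribed Lipschitz bound on the penalties.

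## A Supplementary Materials

### A.1 Theoretical Analysis of the Lower Bound

In this subsection, $C$ denotes constants depending only on the coupling, and $\epsilon/\Delta$ is smaller than such a constant. Call an iterate *bad* if $R(x_t)>\epsilon$.

Fix a method. We may assume $N_\epsilon<\infty$. Then there is a ball of initial states around $0$ from which no run has more than $N_\epsilon$ bad iterates.

For a unit vector $u$, write $\xi=u^Tx$ and $x^\circ=x-\xi u$. All hard losses have the form

$$f(x)=\tfrac12\|x^\circ\|^2+\varphi(\xi),\qquad \varphi'\text{ being $1$-Lipschitz}.\tag{3}$$

We write $\gamma=\varphi'(\xi)$. The loss with $\varphi(\xi)=h\xi^2/2$ is denoted $f_h$.

**Lemma 1.** Let the coupling be entangled, with $j=1$ in Definition 2. There are subspaces $V_2,\dots,V_k$, orthonormal vectors $v_0,v_1\in\mathbb R^{q_1}$, a unit vector $u$ and $c_0\in(0,1]$ with the following property. Let $\psi^\theta$ be the indicator of

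$$V^\theta=(v_0\cos\theta+v_1\sin\theta)^\perp\times V_2\times\dots\times V_k .$$

Then every loss (3) satisfies

$$R(x)\ge c_0\big(\|x^\circ\|^2+\xi^2\sin^2\theta\big)\quad\text{for all }\theta,\tag{4}$$

$$R(x)\ge c_0\big(\|x^\circ\|^2+\gamma^2\big)\quad\text{for }\theta=0.\tag{5}$$

*Proof.* Let $X=\{x:M_jx\in V_j\text{ for }j\ge2\}$ and $W=M_1X$. If all $V_j$ are zero, then $W\subset\nu_1^\perp$, so $W$ is a proper subspace. If all $V_j$ are the whole space, then $W=\mathrm{Im}\,M_1\ne0$.

Enlarge the $V_j$ one dimension at a time. Each step raises $\dim W$ by at most one. Stop at the first stage where $W\ne0$. Since $q_1\ge2$, this $W$ is proper.

Choose unit vectors $v_0\perp W$ and $v_1\in W$. The vector $P_XM_1^Tv_1$ is nonzero. Let $u$ be its direction, and let $X'=X\cap u^\perp$. For $x\in X$,

$$(v_0\cos\theta+v_1\sin\theta)^TM_1x=\|P_XM_1^Tv_1\|\,\xi\sin\theta .\tag{6}$$

Now let $x$ be arbitrary and suppose $R(x,y,\lambda)=r^2<\infty$. Then $\mathrm{dist}(Mx,V^\theta)\le r$ and $\mathrm{dist}(\lambda,(V^\theta)^\perp)\le r$. The blocks $j\ge2$ give $\|x-P_Xx\|\le Cr$. Block $1$ and (6) then give $|\xi\sin\theta|\le Cr$.

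Every unit vector $v$ with $Mv\in V^\theta$ satisfies

$$|\langle\nabla f(x),v\rangle|\le r+|\langle\lambda,Mv\rangle|\le(1+\|M\|)r.\tag{7}$$

Taking $v\in X'$ gives $\|P_{X'}x\|\le Cr$. Hence $\|x^\circ\|\le Cr$, and (4) follows. For $\theta=0$ we may also take $v=u$, which gives (5). ∎

For a simple coupling we use only $\psi^0\equiv0$ and an arbitrary unit vector $u$. In that case (5) follows from (7).

With these penalties, every proximal round is an orthogonal projection. Regarding the gradient answers $g_t$ as inputs, the method becomes a linear system

$$s_{t+1}=\mathsf A_\theta s_t+\mathsf B_\theta g_t,\qquad x_t=\mathsf C_\theta s_t .$$

For each $\theta$, pass to the quotient by $\{s:\mathsf C_\theta\mathsf A_\theta^ts=0\text{ for all }t\ge0\}$. This does not change the iterates, and small states in the quotient lift to small states.

On the loss $f_h$, the quotient state evolves by the matrix $\mathsf T_{\theta,h}=\mathsf A_\theta+\mathsf B_\theta(\nabla^2f_h)\mathsf C_\theta$. Let $\varrho(\theta,h)$ be its spectral radius, which is continuous in $h$.

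No eigenvector of $\mathsf T_{\theta,h}$ is annihilated by $\mathsf C_\theta$. Indeed, such a vector would also be an eigenvector of $\mathsf A_\theta$, and so would vanish in the quotient. Thus each eigenvalue $z$ gives two runs

$$x_t=\mathrm{Re}(z^tv)\quad\text{and}\quad x_t=\mathrm{Im}(z^tv),\qquad 0\ne v\in\mathbb C^d,\tag{8}$$

which may be scaled freely. At each time, at least one of them has $\|x_t\|^2\ge\frac12|z|^{2t}\|v\|^2$.

Define $\theta_0\in(0,1]$ by $\sin^2\theta_0=16\epsilon/(c_0\Delta)$.

**Lemma 2.** We have $\varrho(0,h)\le1$ for $0<h\le1$. If the coupling is entangled, then also $\varrho(0,h)\le e^{4K\theta_0}$ for $|h|\le1$.

*Proof.* **Step 1: convex losses.** For $0<h\le1$, the pair $(f_h,\psi^\theta)$ is an instance. By (4) or (5), $R(x)$ is at least a positive multiple of $\|x\|^2$. An eigenvalue with $|z|>1$ would therefore give a run (8) with infinitely many bad iterates. So $\varrho(\theta,h)\le1$ for $0\le\theta<\pi$.

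**Step 2: angles away from zero.** Let $\theta\in[\theta_0,\pi-\theta_0]$. We claim that $\varrho(\theta,h)\le1$ for all $|h|\le1$.

Suppose not, and fix an integer $m>2N_\epsilon$. By Step 1 and continuity, some $h\in[-1,1]$ has an eigenvalue with $1<|z|\le2^{1/m}$.

Let $\varphi(\xi)=h\xi^2/2$ for $|\xi|\le\sqrt\Delta$. Let $\varphi'$ return linearly to zero at $|\xi|=2\sqrt\Delta$ and vanish beyond. Then $\varphi\ge-\Delta$, so (3) and $\psi^\theta$ form an instance.

Scale $v$ so that $|z|^{t_1}\|v\|=\sqrt\Delta$, where $t_1\ge m$ is so large that both initial states lie in the ball. Up to time $t_1$, both sequences (8) are runs on this instance. At each of the last $m$ times, one of them has $\|x_t\|^2\ge\Delta/8$, and (4) then gives $R(x_t)\ge2\epsilon$. So one run has at least $m/2>N_\epsilon$ bad iterates, a contradiction.

**Step 3: extrapolation to angle zero.** Fix $h\in[-1,1]$ and an initial state of the original method. Let $p_t(\theta)$ be a coordinate of $x_t$ on $(f_h,\psi^\theta)$. The projection onto $V^\theta$ is affine in $\cos2\theta$ and $\sin2\theta$. Hence $p_t$ is a trigonometric polynomial in $2\theta$ of degree at most $K(t+1)$.

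Let $m_0$ be the state dimension. For $\theta\in[\theta_0,\pi-\theta_0]$, Step 2 shows that $(p_t(\theta))_t$ satisfies a linear recurrence of order at most $m_0$ whose roots lie in the closed unit disc. Its first $m_0$ terms are bounded uniformly in $\theta$.

If $z_1$ is one of the roots, then $\tilde p_t=p_{t+1}-z_1p_t$ satisfies such a recurrence of lower order, and $|p_t|\le|p_0|+\sum_{i<t}|\tilde p_i|$. Induction on the order gives

$$|p_t(\theta)|\le C'(t+1)^{m_0}\qquad(\theta_0\le\theta\le\pi-\theta_0),$$

with $C'$ independent of $t$ and $\theta$.

The function $\frac12(p_t(\theta)+p_t(\pi-\theta))$ is a polynomial in $\cos\theta$ of degree at most $2K(t+1)$. It obeys the same bound for $|\cos\theta|\le\cos\theta_0$, and it equals $p_t(0)$ at $\theta=0$.

By Chebyshev's extremal property, a polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ has modulus at most $(y+\sqrt{y^2-1})^n$ at $y\ge1$. Since $\sec\theta_0+\tan\theta_0\le e^{2\theta_0}$, we obtain

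$$|p_t(0)|\le C'(t+1)^{m_0}e^{4K\theta_0(t+1)}.$$

Applying this to the runs (8) at $\theta=0$ proves the lemma. ∎

From now on $\theta=0$, and we drop it from the subscripts of $\mathsf B$ and $\mathsf C$. Put $\beta=\min\{4K\theta_0,1\}$ for an entangled coupling, and $\beta=1$ for a simple one.

Write the gradient answer as $g_t=x_t^\circ+\gamma_tu=x_t-e_tu$, where $e_t=\xi_t-\gamma_t$. Then $s_{t+1}=\mathsf T_{0,1}s_t-\mathsf Bu\,e_t$. Define

$$S(z)=1+u^T\mathsf C(zI-\mathsf T_{0,1})^{-1}\mathsf Bu .$$

By Lemma 2, $S$ is analytic for $|z|>1$. It is real for real $z$, and $S(\infty)=1$. The input $e_t=z^t$ admits the exact solution

$$s_t=-z^t(zI-\mathsf T_{0,1})^{-1}\mathsf Bu,\qquad \xi_t=(1-S(z))z^t,\qquad\gamma_t=-S(z)z^t.\tag{9}$$

**Lemma 3.**

(a) $S$ takes no value in $(-\infty,0]$ on $|z|>1$.

(b) $S(z)\ge1/5$ for real $z\ge e^\beta$.

(c) Let $G=1/S-1$ and $\Lambda=20(6\pi)^4+1$. For every $\sigma>0$ there is $\omega\in[\beta,2\beta]$ with $|G(e^{\sigma+i\omega})|\le\Lambda$.

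*Proof.* Suppose $S(z)$ is real and at most $\frac12$. Then (9) has $\gamma_t=h\xi_t$ with $h=S(z)/(S(z)-1)\in[-1,1)$. So $z$ is an eigenvalue of $\mathsf T_{0,h}$.

If $S(z)<0$, then $h>0$, which contradicts Lemma 2. The open mapping theorem then excludes the value $0$ as well. This proves (a).

If $\beta<1$, the same observation and Lemma 2 give $S(z)>\frac12$ for real $z>e^\beta$. If $\beta=1$, apply Harnack's inequality to the positive harmonic function $\mathrm{Re}\sqrt S$. For real $z\ge e$ it gives $S(z)\ge(\frac{z-1}{z+1})^2>\frac15$. This proves (b).

For (c) we use Kolmogorov's fractional-power argument. By (a), the function $U=\mathrm{Re}\,S^{-1/4}$ is harmonic and satisfies $U\ge|S|^{-1/4}/\sqrt2$. Poisson's formula and (b) give

$$5^{1/4}\ge U(e^{\sigma+\beta})=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\sinh\beta}{\cosh\beta-\cos\omega}\,U(e^{\sigma+i\omega})\,d\omega .$$

On $[\beta,2\beta]$ the kernel is at least $1/(3\beta)$. So $U\le6\pi\,5^{1/4}$ at some point of this interval. At that point $|1/S|\le20(6\pi)^4$. ∎

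**Proof of Theorem 1.** Since $\theta_0\le C\sqrt{\epsilon/\Delta}$, it suffices to prove both parts with $\Delta/(C\epsilon\beta)$ in place of $T_*$.

We first consider the instance with $f(x)=\frac12\|x-\bar\xi u\|^2$, where $\bar\xi=\sqrt{2\Delta}$, and penalty $\psi^0$. Here $e_t=\bar\xi$, so the run from $s_0=0$ satisfies

$$(1-z^{-1})\sum_{t\ge0}\gamma_tz^{-t}=-\bar\xi\,S(z).\tag{10}$$

By (5), $\gamma_t^2\le\epsilon/c_0$ for all but finitely many $t$. Letting $z\downarrow1$ in (10) shows that $S(z)<\frac12$, and hence $G(z)>1$, for real $z$ close to $1$.

*Part (i).* Set

$$a=8\sqrt{\epsilon/c_0},\qquad D=\frac{\Delta}{6a^2},\qquad\sigma=\frac{(3\Lambda+4)\beta}{D}.$$

Since $\epsilon/\Delta$ is small, $D$ exceeds any given absolute constant. In particular, $D\ge\Lambda$ and $\sigma\le\beta$.

By (9), answers $\gamma_t=z^t$ are compatible with positions $\xi_t=-G(z)z^t$. We superpose real parts of such solutions on the time interval $t\le0$.

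**Case 1: $G(e^\sigma)\le D$.** Since $G>1$ near $1$, there is $\sigma'\in(0,\sigma]$ with $G(e^{\sigma'})\in[1,D]$. Take

$$\gamma(t)=-ae^{\sigma't},\qquad\xi(t)=aG(e^{\sigma'})e^{\sigma't}.$$

**Case 2: $G(e^\sigma)>D$.** Let $\omega$ be given by Lemma 3(c), and put $a_0=Da/G(e^\sigma)<a$. Take

$$\gamma(t)=e^{\sigma t}(a\cos\omega t-a_0),\qquad \xi(t)=ae^{\sigma t}\Big(D-\mathrm{Re}\big(G(e^{\sigma+i\omega})e^{i\omega t}\big)\Big).$$

Since $|\sigma+i\omega|\le3\beta$, differentiation gives

$$\xi'(t)\ge ae^{\sigma t}(\sigma D-3\beta\Lambda)=4\beta ae^{\sigma t}\ge|\gamma'(t)|.$$

In both cases, $\xi$ increases strictly from $0$ to $\xi(0)\le2Da$ as $t$ runs over $(-\infty,0]$. Moreover $|\gamma'|\le\xi'$ and $|\gamma|\le2a$. Therefore

$$\varphi'(\xi(t))=\gamma(t)$$

defines a $1$-Lipschitz function on $(0,\xi(0)]$.

Set $\varphi=0$ on $(-\infty,0]$. Beyond $\xi(0)$, let $\varphi'$ return to zero with slope $\pm1$ and stay there. Then

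$$\varphi\ge-4Da^2-2a^2\ge-\Delta,$$

so (3) and $\psi^0$ form an instance.

At integer times, our solution is a run of the method on this instance. Its state tends to $0$ as $t\to-\infty$, so we may start it at a time when the state lies in the ball.

Consider the last $m=\lfloor1/\sigma\rfloor$ integer times $t\le0$. In Case 1, all of them have $|\gamma(t)|\ge a/e$.

In Case 2, summing geometric series shows that the averages of $\cos\omega t$ and $\cos2\omega t$ over these times are $O(1/(m\beta))=O(1/D)$. So the average of $(a\cos\omega t-a_0)^2$ is at least $a^2/4$. Each term is at most $4a^2$, so at least $m/32$ terms are at least $a^2/8$.

In both cases, at least $m/32$ iterates have $c_0\gamma^2\ge c_0a^2/(8e^2)>\epsilon$. They are bad by (5). Hence $N_\epsilon\ge m/32\ge\Delta/(C\epsilon\beta)$.

*Part (ii).* Suppose that the run in (10) has $\sum_{t<T}R(x_t)\le\epsilon T$. Since $x_0=0$, inequality (5) gives $T\ge2c_0\Delta/\epsilon$. Also $\beta\ge\sqrt{\epsilon/\Delta}$.

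The function $\sqrt S$ has positive real part and equals $1$ at infinity. By Carathéodory's inequality, its coefficients in powers of $1/z$ have modulus at most $2$. With (10), this gives $|\gamma_t|\le2\bar\xi(t+1)^2$. Therefore

$$\sum_{t\ge T}|\gamma_t|e^{-\beta t}\le\frac{C\bar\xi}{\beta^3}e^{-\beta T/2}\le\frac{\bar\xi}\beta\cdot\frac{C\Delta}\epsilon e^{-c_0\sqrt{\Delta/\epsilon}}\le\frac{\bar\xi}{10\beta}.$$

By (10) and Lemma 3(b), $|\sum_{t\ge0}\gamma_te^{-\beta t}|\ge\bar\xi/(5\beta)$. Subtracting the tail and applying Cauchy–Schwarz gives

$$\sum_{t<T}\gamma_t^2\ge(1-e^{-2\beta})\Big(\frac{\bar\xi}{10\beta}\Big)^2\ge\frac{\Delta}{100\beta}.$$

By (5), $T\ge c_0\Delta/(100\epsilon\beta)$. ∎

**Proof of Remark 2.** Part (i) used the definition of $N_\epsilon$ only as follows: along the runs considered, the right sides of (4) and (5) exceed $\epsilon$ at most $N_\epsilon$ times. A violation of this involves finitely many iterations.

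Given those iterations, replace the quadratic tails of $f$ by linear tails outside the visited region, keeping $f(0)$ and $\inf f$. Replace the indicator of each factor $V_j$ of $V^\theta$ by $\tau\,\mathrm{dist}(\cdot,V_j)$. For large $\tau$, no answer changes.

Suppose that $R(x,y,\lambda)=r^2\le2\epsilon$ at one of these iterates. Choose $\nu\in\partial\psi(y)$ with $\|\nu-\lambda\|\le r$. Then $\nu\perp V^\theta$, so (7) still holds. Also

$$\tau\sum_j\mathrm{dist}(y_j,V_j)=\langle\nu,y\rangle\le\tau\sqrt k\,r+\big(\|\nabla f(x)\|+(1+\|M\|)r\big)\|x\|.$$

Thus $\mathrm{dist}(Mx,V^\theta)\le(1+\sqrt k)r+O(1/\tau)$. So Lemma 1 holds at these iterates with a smaller $c_0$, up to an error that vanishes as $\tau\to\infty$. We use this smaller $c_0$ throughout. ∎

### A.2 Theoretical Analysis of Algorithm 1

Let $\psi_\alpha(v)=\min_y\{\psi(y)+\|y-v\|^2/(2\alpha)\}$, with $\psi_0=\psi$. Its conjugate is $\psi_\alpha^*=\psi^*+\frac\alpha2\|\cdot\|^2$.

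Let $p(w)$ be the minimizer of $\psi_\alpha(Mx)+\|x-w\|^2/(2\eta)$, and let $\Phi(w)$ be the minimum value. Put $x(w,\lambda)=w-\eta M^T\lambda$, and define the gap

$$\Gamma(w,\lambda)=\Phi(w)-\langle M^T\lambda,w\rangle+\tfrac\eta2\|M^T\lambda\|^2+\psi_\alpha^*(\lambda).$$

With $p=p(w)$, expanding the square gives

$$\Gamma=\big[\psi_\alpha(Mp)+\psi^*_\alpha(\lambda)-\langle\lambda,Mp\rangle\big]+\frac{\|x(w,\lambda)-p\|^2}{2\eta}\ge\frac{\|x(w,\lambda)-p\|^2}{2\eta}.\tag{11}$$

For $\alpha>0$, the gap vanishes at $\lambda^*=\nabla\psi_\alpha(Mp)$. Its gradient in $w$ is $(x(w,\lambda)-p(w))/\eta$, which is $1/\eta$-Lipschitz.

**Lemma 4.** Let the coupling be simple and $\alpha=0$. If $\lambda\in\partial\psi(y)$ and $x=x(w,\lambda)$, then $\|x-p(w)\|\le\chi\|y-Mx\|$.

*Proof.* Take a second such triple $(x',y',\lambda')$. Put $\nu=\eta(\lambda-\lambda')$ and $r=(y-Mx)-(y'-Mx')$. Then $x-x'=-M^T\nu$. Monotonicity of each $\partial\psi_j$ gives

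$$\langle\nu_j,M_j(x-x')+r_j\rangle\ge0 .$$

By Carathéodory's theorem for cones, there are $t_j\ge0$ such that $\tilde\nu=(t_j\nu_j)_j$ satisfies $M^T\tilde\nu=M^T\nu$, and the vectors $M_j^T\nu_j$ with $t_j>0$ are linearly independent.

Among the blocks with $t_j>0$, the single rows are therefore independent. The larger blocks are nonzero, so by simplicity no dependency involves them. Hence all rows of these blocks are independent, and $\|\tilde\nu\|\le\chi\|x-x'\|$. It follows that

$$\|x-x'\|^2=-\langle\tilde\nu,M(x-x')\rangle\le\langle\tilde\nu,r\rangle\le\chi\|x-x'\|\,\|r\| .$$

Now let $(x',y')$ minimize $\psi(y')+\|y'-Mx'\|^2/(2\alpha')+\|x'-w\|^2/(2\eta)$, and put $\lambda'=(Mx'-y')/\alpha'$. This is a triple of the required kind, and the minimum is at most $\Phi(w)<\infty$.

Let $\alpha'\downarrow0$. Since $\psi$ is bounded below, $y'-Mx'\to0$ and $x'$ stays bounded. By lower semicontinuity, every limit point of $x'$ equals $p(w)$. ∎

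Step (2) is a proximal gradient step on $\Gamma(w,\cdot)$, with step size $1/\ell$ and nonsmooth part $\psi_\alpha^*$. The map $\lambda\mapsto\lambda^+$ is nonexpansive, and $\lambda^+\in\partial\psi(y^+)$. The standard proximal gradient inequality states that, for every $\bar\lambda$,

$$\Gamma(w,\lambda^+)\le\Gamma(w,\bar\lambda)+\tfrac\ell2\big(\|\bar\lambda-\lambda\|^2-\|\bar\lambda-\lambda^+\|^2\big).\tag{12}$$

Substitution in (2) also gives

$$y^++\alpha\lambda^+-Mx(w,\lambda^+)=(\ell I-\eta MM^T)(\lambda-\lambda^+).\tag{13}$$

For the run of Algorithm 1, put $p_0=0$, $p_{t+1}=p(w_t)$, and

$$e_t=x_t-p_t,\qquad r_t=y_t+\alpha\lambda_t-Mx_t .$$

For $t\ge1$ let $\Gamma_t=\Gamma(w_t,\lambda_t)$. Let $\Gamma_0$ be the gap after the first dual step of iteration $0$. Put $\delta_t=\Gamma_t-\Gamma(w_t,\lambda_{t+1})$.

**Lemma 5.** With the parameters of Theorem 2, $\|e_{t+1}\|^2\le\eta\delta_t/1000$ and $\|r_{t+1}\|^2\le2\ell\delta_t$.

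*Proof.* By (12), a step without extrapolation lowers the gap by at least $\frac\ell2\|\lambda-\lambda^+\|^2$. The vector in (13) has norm at most $\ell\|\lambda-\lambda^+\|$.

If $\alpha=0$, successive step lengths do not increase, so $\|r_{t+1}\|^2\le2\ell\delta_t/J$. Lemma 4 and the choice of $J$ then give the bound on $e_{t+1}$.

If $\alpha>0$, let $\lambda$ be the point after the first dual step, and let $\Gamma\le\Gamma_t$ be its gap. After $J$ FISTA steps the gap is at most $2\ell\|\lambda-\lambda^*\|^2/(J+1)^2$ [Beck, 2017, Theorem 10.34]. By $\alpha$-strong convexity this is at most $4\ell\Gamma/(\alpha J^2)\le\Gamma/4000$.

Hence $\delta_t\ge\Gamma/2$. The bound on $e_{t+1}$ now follows from (11). The bound on $r_{t+1}$ follows from the decrease of the gap in the last step. ∎

**Proof of Theorem 2.** In this proof, $O(\cdot)$ hides absolute constants. Write $\zeta_t=g_t-\nabla f(x_t)$, and define

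$$P=\sum_{t<T}\mathbb E\|p_{t+1}-p_t\|^2,\quad Z=\sum_{t<T}\mathbb E\|x_{t+1}-x_t\|^2,\quad E=\sum_{t\le T}\mathbb E\|e_t\|^2,\quad Q=\sum_{t<T}\mathbb E\delta_t .$$

Then $Z\le3P+6E$.

*Gradient errors.* In case (c), a central-difference gradient has error at most $\sqrt d\mu/2$. The exact SVRG estimate with snapshot $\tilde x$ has variance at most $\|x_t-\tilde x\|^2/b$. Hence

$$\mathbb E\|\zeta_t\|^2\le\tfrac2b\,\mathbb E\|x_t-\tilde x\|^2+5d\mu^2 .$$

Within an epoch, $\sum_t\|x_t-\tilde x\|^2\le\frac{m^2}2\sum_t\|x_{t+1}-x_t\|^2$. Since $b\ge m^2$, we get

$$\sum_{t<T}\mathbb E\|\zeta_t\|^2\le Z+5Td\mu^2.\tag{14}$$

In cases (a) and (b), this holds with $\mu=0$. Write $\Delta'=\Delta+Td\mu^2$.

*The initial gap.* Assumptions 1 and 3 give $\|\nabla f(0)\|^2\le2\Delta$. Applying (12) with $\bar\lambda=0$ gives

$$\Gamma_0\le\psi(0)-\inf\psi+\frac{\|w_0\|^2}{2\eta}+\frac\ell2\|\lambda_0\|^2=O(\Delta').$$

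*Tracking the subproblem.* Smoothness of the gap in $w$ gives

$$\Gamma_{t+1}\le\Gamma_t-\delta_t+\frac{\|e_{t+1}\|^2}{2\eta}+\frac{\|w_{t+1}-w_t\|^2}\eta .$$

We also have $\|w_{t+1}-w_t\|\le1.1\|x_{t+1}-x_t\|+0.1\|\zeta_t\|+0.1\|\zeta_{t+1}\|$. Sum over $t\le T-2$, and use $\delta_{T-1}\le\Gamma_{T-1}$ and (14). The result is

$$\eta Q\le E/2+4Z+O(\Delta')\le25E+12P+O(\Delta').$$

Lemma 5 gives $E\le\Delta+\eta Q/1000$. Therefore $E\le P/80+O(\Delta')$.

*Descent.* Let $F_\alpha=f+\psi_\alpha\circ M$. The vector $(w_t-p_{t+1})/\eta$ is a subgradient of $\psi_\alpha\circ M$ at $p_{t+1}$. Together with smoothness of $f$, this gives

$$\begin{aligned}F_\alpha(p_{t+1})-F_\alpha(p_t)&\le-9.5\|p_{t+1}-p_t\|^2+(11\|e_t\|+\|\zeta_t\|)\|p_{t+1}-p_t\|\\&\le-7.5\|p_{t+1}-p_t\|^2+31\|e_t\|^2+\tfrac14\|\zeta_t\|^2 .\end{aligned}$$

Summing and inserting the bounds above yields

$$\mathbb EF_\alpha(p_T)-\inf f-\inf\psi+6P=O(\Delta').\tag{15}$$

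Thus $P$, $E$, $Z$, $Q$ and the sum in (14) are all $O(\Delta')$.

*The residual.* We have $\lambda_{t+1}\in\partial\psi(y_{t+1})$ and $M^T\lambda_{t+1}=(x_t-x_{t+1})/\eta-g_t$. Hence

$$R_{t+1}\le\big(11\|x_{t+1}-x_t\|+\|\zeta_t\|\big)^2+2\|r_{t+1}\|^2+2\|\alpha\lambda_{t+1}\|^2 .$$

For $\alpha=0$, summing and using Lemma 5 proves (a) and (c).

For (b), note that $\lambda_t=\nabla\psi_\alpha(Mx_t+r_t)$. The map $\alpha\nabla\psi_\alpha$ is nonexpansive, and $\|\alpha\nabla\psi_\alpha(v)\|^2\le2\alpha(\psi_\alpha(v)-\inf\psi)$. Applying this at $v=Mp_t$ and using (15) gives

$$2\|\alpha\lambda_t\|^2=O\big(\alpha\Delta+\|M\|^2\|e_t\|^2+\|r_t\|^2\big).$$

The first term contributes at most $\epsilon/2$ when $c_1$ is small. The other terms sum to $O(\|M\|^2\Delta)$. ∎

### A.3 Analysis of the ADMM Example

**Proof of Proposition 1.** We use the notation and the multiplier sign of Huang et al., so that $\eta$ is their step size and $\rho$ their penalty parameter. Write $G/\eta=aI$ and $H_j=\kappa I$. For $n=1$, both algorithms read

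$$y_j^+=\mathrm{prox}_{\psi_j/(\rho+\kappa)}\Big(\frac{\rho x-\lambda_j+\kappa y_j}{\rho+\kappa}\Big),\qquad\lambda_j^+=\lambda_j-\rho(x^+-y_j^+),$$

$$\lambda_1^++\lambda_2^+=\hat\nabla f(x)+a(x^+-x).$$

Identify $\mathbb R^4$ with $\mathbb C^2$. For the moment, let $f=h\|x\|^2/2$, and let the penalties be the indicators of $V_\pm=\mathbb C\,(\cos\theta,\pm\sin\theta)$. Central differences are exact for this loss.

With $z=e^{i\omega}$, we look for a run of the form

$$x=z^t(1,0),\qquad y_\pm=z^tv\,(\cos\theta,\pm\sin\theta),\qquad\lambda_\pm=z^t(p,\pm q).$$

The last two update equations hold if

$$p=\frac{h+a(z-1)}{2z},\qquad v\cos\theta=1+\frac{(z-1)p}{\rho z},\qquad q=\frac{\rho zv\sin\theta}{z-1}.$$

The $y$-update then becomes

$$\Big[(\rho+\kappa)z-\kappa+\frac{\rho z\sin^2\theta}{z-1}\Big]\Big[1+\frac{(z-1)p}{\rho z}\Big]-(\rho-p)\cos^2\theta=0 .$$

Substitute $\sin^2\theta=b_1\omega^2$ and $h=b_2\omega$, and divide by $\omega$. The left side extends smoothly to $\omega=0$, where it equals

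$$\tfrac12b_2+i\big(\rho+\kappa+\tfrac a2-\rho b_1\big).$$

This vanishes at $b_1=(\rho+\kappa+a/2)/\rho$ and $b_2=0$, and its real Jacobian in $(b_1,b_2)$ is nonsingular. By the implicit function theorem, each small $\omega>0$ gives a solution with $0<\theta<\pi/2$, $|h|\le L$ and $v\ne0$.

Now scale this run by a small factor $\tau\in(0,1]$, and replace each indicator by $\mathrm{dist}(\cdot,V_\pm)$. For small $\tau$, every proximal input lies within $1/(\rho+\kappa)$ of its subspace. The proximal steps are therefore still projections.

Finally, replace $f$ by $\sum_{i=1}^4\varphi(x_i)$. Here $\varphi(\xi)=h\xi^2/2$ for $|\xi|\le2$, and $\varphi'$ returns linearly to zero at $|\xi|=4$ and vanishes beyond. This loss is bounded and $L$-smooth, and it has bounded gradient.

For $\mu\le1$, no queried function value changes, so the run is unchanged. Along it, $\|Mx_t-y_t\|$ is constant and is at least $\tau|v|\sin\theta>0$. ∎
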